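\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Early Stopping for the Voted Perceptron with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the voted kernel perceptron when the labels are noisy and the training set is visited many times. The classical analysis covers one epoch and bounds the error only by a multiple of the Bayes risk. We consider Sobolev kernels of order $s$ on the $d$-dimensional torus, with examples drawn with replacement from a sample of size $n$. Our finite sample bounds show that the fraction of positive votes converges to the conditional class probability for any number of epochs up to $n^{2s/d-1}$, divided by a power of $\log n$. This exponent is sharp: beyond it the vote memorizes the training labels, and for spline kernels in dimension one it is inconsistent. We also prove that additional epochs can improve the rate of estimation by a power of $n$.
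\end{abstract}

\section{Introduction}

Many learning algorithms are run without a penalty and pass over the same data repeatedly. It is then important to know how long training can continue before it fits the noise. This question is well understood for gradient methods with the square loss \cite{LR17,PRB18}, and there are guarantees for general convex losses with small step sizes \cite{LRZ16,LCR16,HRS16}.

Much less is known for the perceptron \cite{Ros58,ABR64}. Freund and Schapire \cite{FS99} proposed to run it for several epochs and to predict by a majority vote of all its iterates. For inseparable data their analysis covers a single epoch, and they remark that they cannot explain the improvement observed in later epochs. The behavior of the method under noise has since been examined experimentally \cite{KW07}. The theory of early stopping does not apply to it, because the step size is constant and the underlying loss is minimized by the zero function for every distribution.

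In this paper we determine, up to logarithmic factors, how long the voted perceptron with a Sobolev kernel can be trained before it memorizes noisy labels. Until about $n^{2s/d-1}$ epochs, the vote is Bayes consistent and estimates the class probabilities. After that it reproduces the training labels. For the periodic Laplace kernel the transition occurs at $n^{1/d}$ epochs. We also give problems on which any fixed number of epochs is polynomially worse than a growing number. To our knowledge, these are the first consistency results and rates for the voted perceptron over multiple epochs on noisy data.

The proof has two main steps. The first compares each iterate with a local average of itself, and shows that its sign has little energy at high frequencies. The second deals with the absence of a margin. Functions of arbitrarily small norm separate the sample, so a norm bound cannot prevent the algorithm from halting at one of them. We show that the iterates avoid such functions with high probability.

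Section 2 describes the algorithm. Section 3 contains the assumptions, the theorems and an error decomposition. Section 4 analyzes the iterates, and Section 5 treats the sample and proves the theorems.

\section{Learning Algorithm}

\subsection{Problem Statement}

Let $X=(\mathbb R/\mathbb Z)^d$ and $Y=\{-1,1\}$. We observe independent examples $(x_i,y_i)$, $1\le i\le n$, from a distribution $P$ on $X\times Y$. Their empirical measure is $P_n$. We write $b=(1+y)/2$ and $\eta(x)=P(y=1\mid x)$.

A function $v:X\to[0,1]$ defines the classifier that predicts $1$ where $v\ge1/2$. Its misclassification probability $\cR(v)$ and the Bayes risk $\cR^*$ satisfy \cite[Theorem 2.2]{DGL96}
\begin{equation}\label{plugin}
\cR(v)-\cR^*\le 2P|v-\eta| .
\end{equation}
Here and below $\nu G=\int G\,d\nu$. The norms $\|\cdot\|_p$ and the volume $|A|$ of a set refer to Lebesgue measure on $X$.

\subsection{The Voted Perceptron with Early Stopping}

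Let $K$ be a kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and let $K_x=K(x,\cdot)$. Given the sample, let $(\tilde x_t,\tilde y_t)$, $t\geq1$, be independent draws from $P_n$. Starting from $f_1=0$, set
\begin{equation}\label{alg}
p_t=\mathbf 1\{f_t\ge0\},\qquad f_{t+1}=f_t+\big(\tilde b_t-p_t(\tilde x_t)\big)K_{\tilde x_t},\qquad v_T=\frac1T\sum_{t=1}^Tp_t .
\end{equation}
Thus $\tilde y_tK_{\tilde x_t}$ is added when the example is misclassified, and nothing changes otherwise. A step of the first kind is called an \emph{update}. The voted perceptron is the classifier defined by $v_T$, and $T/n$ is the number of epochs.

We also consider the \emph{single pass}, which processes the $n$ examples once, in order. It is (\ref{alg}) with $T=n$ and with draws from $P$ in place of $P_n$.

\subsection{Numerical Realization}

If $c_{t,i}\ge0$ counts the updates made on example $i$ before step $t$, then
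\begin{equation}\label{rep}
f_t=\sum_{i=1}^n y_ic_{t,i}K_{x_i}.
\end{equation}
It suffices to store the updates and their times. One running sum then gives all the values $f_t(x)$, and hence $v_t(x)$ for every $t\le T$.

\section{Main Results with Discussions}

\subsection{Assumptions}

Write $e_j(x)=e^{2\pi \mathrm{i}j\cdot x}$ for $j\in\mathbb Z^d$.

\begin{as}\label{asK}
The kernel is $K(x,x')=k(x-x')$ with $k=\sum_j\lambda_je_j$ and $\lambda_j=\lambda_{-j}$. For some $s>d/2$ with $s\geq1$, and some $c_K\ge1$,
\[
c_K^{-1}\le\lambda_j(1+|j|)^{2s}\le c_K,\qquad \big|\{x:|k(x)-z|\le r\}\big|\le c_K\sqrt r
\]
for all $j\in\mathbb Z^d$, $z\in\mathbb R$ and $r>0$.
\end{as}

The first condition says that $\mathcal H_K$ is the Sobolev space of order $s$. The second excludes flat parts of $k$. We put $\kappa^2=k(0)$.

\begin{ex}\label{matern}
The periodic Mat\'ern kernel, with $\lambda_j=(1+|j|^2)^{-s}$, satisfies both conditions. Indeed,
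\[
k(x)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}\prod_{l=1}^d\vartheta_t(x^{(l)})\,dt,\qquad \vartheta_t(u)=\sum_{m\in\mathbb Z}e^{-tm^2+2\pi \mathrm{i}mu}.
\]
By Jacobi's triple product, with $q=e^{-t}$,
\[
\vartheta_t(u)=\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos2\pi u+q^{4m-2}).
\]
Each factor is positive and increasing in $\cos 2\pi u$. The range $1\le t\le2$ of the integral shows that $k$ increases in $\cos2\pi x^{(1)}$ with slope bounded below, uniformly in the other coordinates. This gives the second condition. For $s=(d+1)/2$, the kernel is a multiple of the periodized Laplace kernel.
\end{ex}

\begin{as}\label{asP}
For each $y\in Y$, the measure $P(\,\cdot\times\{y\})$ has a density $\rho_y$. For some $\delta>0$ and $0<\alpha\le\min\{1,2s-d\}$,
\[
\delta\le\rho_y\le\delta^{-1},\qquad|\rho_y(x)-\rho_y(x')|\le\delta^{-1}|x-x'|^\alpha .
\]
\end{as}

In particular, $\eta$ is $\alpha$-H\"older and the labels are noisy everywhere. Both assumptions hold throughout. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,s,c_K,\alpha,\delta$.

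\subsection{Finite Sample Bounds}

Our main result controls the vote both at new inputs and at the training inputs.

\begin{thm}\label{main}
For all $n\ge3$ and $T\ge1$,
\[
\E\|v_T-\eta\|_2^2+\E P_n(v_T-\eta)^2\le C(\log n)^{11+10s/d}\left\{T^{-\frac{\alpha}{8s}}+\Big(\frac{T^{d/(2s)}}{n}\Big)^{\frac1{6d+6}}\right\}.
\]
\end{thm}

The first term decreases with the training time and the second increases. Using (\ref{plugin}) for part (a) and balancing the terms for part (b), we obtain the following.

\begin{corollary}\label{cor}
(a) There is $A=A(d,s)$ such that, whenever $n\le T\le n^{2s/d}(\log n)^{-A}$ and $n\to\infty$, both errors in Theorem \ref{main} tend to zero and $\E\cR(v_T)\to\cR^*$.

(b) If $T=\lceil n^\gamma\rceil$ with $\gamma=4s/(2d+3\alpha(d+1))$, then
\[
\E\|v_T-\eta\|_2^2\le C(\log n)^{11+10s/d}\,n^{-\frac{\alpha}{4d+6\alpha(d+1)}} .
\]
\end{corollary}

The power of $n$ in (b) does not depend on $s$. A kernel that is much smoother than $\eta$ can therefore be compensated by longer training.

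\subsection{Stopping Too Late or Too Early}

The exponent $2s/d$ in Corollary \ref{cor} cannot be increased.

\begin{thm}\label{late}
(a) If $T\ge n^{2s/d}$, then
\[
\E P_n|v_T-b|\le C\big(n^{2s/d}/T\big)^{\frac d{2s+d}} .
\]
Hence, if $n\to\infty$ and $T/n^{2s/d}\to\infty$, the expected training error of the vote tends to zero, and $\E P_n(v_T-\eta)^2\to P[\eta(1-\eta)]>0$.

(b) Let $d=1$, let $K$ be the kernel of Example \ref{matern} with integer $s$, and suppose $\eta\not\equiv1/2$. If $n\to\infty$ and $T/n^{2s}\to\infty$, then $\liminf\E\cR(v_T)>\cR^*$.
\end{thm}

The next theorem shows that later epochs can be useful.

\begin{thm}\label{early}
Let $s>10d$ and $\alpha<1/12$. There is a distribution satisfying Assumption \ref{asP} with the following properties. For the single pass, and for $T=mn$ with any fixed integer $m\ge1$,
\[
\liminf_{n\to\infty}\; n^{2\alpha/s}\,\E\|v_T-\eta\|_2^2>0 .
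\]
With $T$ as in Corollary \ref{cor}(b), the error has the smaller order $O(n^{-\alpha/(5d)})$.
\end{thm}

\subsection{Comparison with Earlier Results}

For a single pass, the error of the vote is at most twice the mistake rate \cite{FS99}, and the mistake rate is bounded through the hinge loss of a comparator \cite{MR13}. With a universal kernel this gives $4\cR^*$ in the limit. The argument needs fresh examples and does not extend to a second epoch. Corollary \ref{cor} gives $\cR^*$ for polynomially many epochs.

Gelfand, Chen, van der Maaten and Welling \cite{GCMW10} observed that the averaged predictions of the perceptron match the feature moments of the labels. Our bound on $W$ below is a version of this fact. It does not suffice for consistency, since a vote that memorizes the sample also matches these moments. Babichev and Bach \cite{BB18} proposed averaging predictions for constant step size stochastic gradient descent with smooth losses. They argue that this recovers the regression function for universal kernels, using fresh data and assuming convergence to a stationary law.

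The bounds in \cite{LRZ16,LCR16,HRS16} concern a convex surrogate risk. They carry no information about classification for the perceptron loss, which is not calibrated \cite{BJM06}. We do use the scheme of Lin, Rosasco and Zhou \cite{LRZ16}, in which one subgradient inequality both bounds the iterates and compares them with a reference function, and the sample error is controlled on the resulting ball. Here the reference function moves with the iterate. For least squares, the benefit of several passes on rough targets is known, with optimal rates \cite{PRB18}. We do not expect the rates in Theorem \ref{main} to be optimal.

\subsection{Error Decomposition}

Put $D=T^{1/(2s)}$ and $B=\{f\in\mathcal H_K:\|f\|_K\le\kappa\sqrt T\}$. We call $\varepsilon$ \emph{admissible} if
\begin{equation}\label{adm}
\max\Big\{\frac1T,\Big(\frac{D^d\log n}n\Big)^{\frac1{2d+2}}\Big\}\le\varepsilon\le(\log n)^{-30(1+s/d)} .
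\end{equation}
Until Section \ref{proofs}, $\varepsilon$ is admissible and $n$ exceeds a sufficiently large constant. In particular $T\le n^{2s/d}$. Set
\[
r=\varepsilon^{2/3},\qquad\text{so that}\qquad \varepsilon/r=\sqrt r=\varepsilon^{1/3}.
\]

Let $1/w$ be the least power of two that is at least $D/\varepsilon^2$. Divide $X$ into cubes of side $w$, called \emph{cells}. For a bounded function $g$, let $g^*$ equal $\sup_U|g|$ on each cell $U$, and put
\[
\omega(g)=\sum_U|U|\,\big(\sup_Ug-\inf_Ug\big).
\]
If $g$ is a real trigonometric polynomial of degree at most $m$ in each variable, then
\begin{equation}\label{MZ}
\|g^*\|_p\le C(1+mw)^{d/p}\|g\|_p\quad(p=1,2),\qquad\omega(g)\le Cmw(1+mw)^d\|g\|_1 .
\end{equation}
For $p=1$ this follows from $\sup_U|g|\le\sum_{I\subseteq\{1,\dots,d\}}w^{\#I-d}\int_U|\partial_Ig|$ and Bernstein's inequality $\|\partial_lg\|_1\le2\pi m\|g\|_1$. Applying that case to $g^2$ and to $\partial_lg$ gives the other two bounds.

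A probability measure $\nu$ on $X\times Y$ is \emph{regular} if, for all bounded measurable $G$ and all $f\in B$,
\begin{align}
|\nu G-PG|&\le C_0\max_y\big\{\varepsilon\|G(\cdot,y)\|_1+\omega(G(\cdot,y))\big\},\label{R1}\\
\nu\{yf(x)<0\}&\ge\delta\,\big|\{|f|>r\}\big|-C_0\sqrt r .\label{R2}
\end{align}
The measure $P$ is regular. Lemma \ref{sample} fixes the constant $C_0$ and shows that $P_n$ is regular with high probability.

Finally, put $h=D^{-3/4}$. Let $S$ be the Fourier projection onto $|j|_\infty\le1/h$, and let $Qg(x)$ be the mean of $g$ over $x+[-h/2,h/2]^d$. The Fourier multipliers $q_j$ of $Q$ are products of sinc functions, so
\begin{equation}\label{mult}
|q_j|\le1,\qquad1-q_j\le C\min\{1,h^2|j|^2\},\qquad|q_j|\le1/\pi\ \text{ if }|j|_\infty>1/h .
\end{equation}

\begin{lemma}\label{decomp}
Let $\nu$ be regular, let $v:X\to[0,1]$ be measurable, and put $W=\nu[(b-v(x))K_x]$. Then
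\[
\|v-\eta\|_2\le C\Big\{\big(h^{-s}\|W\|_K+\|v-Sv\|_2\big)+\big(\varepsilon+\omega(v)^{1/2}\big)+h^\alpha\Big\}.
\]
\end{lemma}

The three groups of terms are the computational, sample and approximation errors.

\begin{proof}
Let $g=v-\eta$, $u=Sg$ and $G(x,y)=(v(x)-b)u(x)$. Then
\[
2\delta\|g\|_2^2\le Pg^2\le PG+C\|g\|_2\|g-Sg\|_2 .
\]
The reproducing property gives $|\nu G|=|\langle W,u\rangle_K|\le Ch^{-s}\|W\|_K\|g\|_2$. Since $w/h\le\varepsilon^2$, the Cauchy--Schwarz inequality and (\ref{MZ}) give
\[
\omega(G(\cdot,y))\le\omega(u)+\|u^*\|_2\,\omega(v)^{1/2}\le C\big(\varepsilon+\omega(v)^{1/2}\big)\|g\|_2 .
\]
By (\ref{R1}), the same bound holds for $|PG-\nu G|$. By (\ref{mult}), $\|\eta-S\eta\|_2\le C\|\eta-Q\eta\|_2\le Ch^\alpha$. Combine these estimates and divide by $\|g\|_2$.
\end{proof}

\section{Computational Error}\label{comp}

In this section the examples in (\ref{alg}) are independent draws from a fixed regular measure $\nu$. We use the notation
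\[
\Av[\xi_t]=\frac1T\sum_{t=1}^T\E\xi_t,\qquad\Phi_\nu(f)=\nu\big[(-yf(x))_+\big],\qquad\sigma(f)=\big|\{|f|\le r\}\big| .
\]
We write $\operatorname{err}(f)$ for the $\nu$-probability that $\mathbf 1\{f(x)\ge0\}\ne b$. It is at least the left side of (\ref{R2}).

\subsection{Bounds on Iterates}

The first assertion of the next lemma is classical \cite{Nov62}.

\begin{lemma}\label{basic}
After $u$ updates, the iterate has squared norm at most $\kappa^2u$. Moreover, with $W=\nu[(b-v_T(x))K_x]$,
\[
\Av[\Phi_\nu(f_t)]\le\frac{\kappa^2}2,\qquad\Av[\Phi_\nu(f_t)-\Phi_\nu(Qf_t)]\le Ch^\alpha,\qquad\E\|W\|_K^2\le\frac{4\kappa^2}T .
\]
\end{lemma}

\begin{proof}
Put $\xi_t=\tilde b_t-p_t(\tilde x_t)$ and $\ell_t(f)=(-\tilde y_tf(\tilde x_t))_+$. Then
\[
\|f_{t+1}\|_K^2=\|f_t\|_K^2-2\ell_t(f_t)+\xi_t^2\kappa^2 .
\]
Summation gives the first two assertions.

The quadratic form $V(f)=\langle f,f-Qf\rangle_K$ is nonnegative by (\ref{mult}). Since $-\xi_tK_{\tilde x_t}$ is a subgradient of $\ell_t$ at $f_t$,
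\begin{align*}
V(f_{t+1})-V(f_t)&=2\xi_t\,(f_t-Qf_t)(\tilde x_t)+\xi_t^2\sum_j\lambda_j(1-q_j)\\
&\le2\big(\ell_t(Qf_t)-\ell_t(f_t)\big)+Ch^\alpha .
\end{align*}
Here we used (\ref{mult}), $\lambda_j\le C(1+|j|)^{-d-\alpha}$ and $\alpha\le1$. Summing and taking expectations gives the third assertion.

Finally, $TW=\sum_{t\le T}\E[f_{t+1}-f_t\mid f_t]$. This differs from $f_{T+1}$ by a sum of $T$ martingale differences, each with second moment at most $\kappa^2$.
\end{proof}

We next show that functions in $B$ vary little within cells. Put $J=\lceil D/\varepsilon\rceil$, so that $Jw\le2\varepsilon$.

\begin{lemma}\label{osc}
Every $f\in B$ can be written as $f=f^\flat+f^\sharp$, where $f^\flat$ is a real trigonometric polynomial of degree at most $2J$ and $\|(f^\sharp)^*\|_1\le C\varepsilon$. Furthermore,
\begin{gather}
\omega(f)+|\Phi_\nu(f)-\Phi_P(f)|\le C\varepsilon(1+\|f\|_1),\label{transfer}\\
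\nu[\sigma(f+yK_x)]\le C\sqrt r,\label{anti}
\end{gather}
and the iterates satisfy $\Av[\|f_t\|_1]\le C$.
\end{lemma}

\begin{proof}
Let $f^\flat$ be the tensor de la Vall\'ee Poussin mean of $f$. Its multipliers lie in $[0,1]$ and equal one for $|j|_\infty\le J$, and $\|f^\flat\|_1\le3^d\|f\|_1$. Apply (\ref{MZ}) with $p=2$ to the blocks $2^mJ<|j|_\infty\le2^{m+1}J$ of $f^\sharp$. Since $s>d/2$ and $s\geq 1$, this gives
\[
\|(f^\sharp)^*\|_1\le C\sum_{m\ge0}2^{md/2}(2^mJ)^{-s}\|f\|_K\le C(D/J)^s\le C\varepsilon .
\]
Also $\omega(f^\flat)\le C\varepsilon\|f\|_1$ by (\ref{MZ}). This bounds $\omega(f)$, and (\ref{R1}) gives the rest of (\ref{transfer}). Since $\Phi_P(f)\ge\delta\|f\|_1$ and $\varepsilon$ is small, we get $\|f\|_1\le C(1+\Phi_\nu(f))$. The bound for the iterates now follows from Lemma \ref{basic}.

For (\ref{anti}), choose a $1$-Lipschitz function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Fix $x'$ and put $G(x,y)=\chi\big((f(x')+yK_{x'}(x))/r\big)$. Assumption \ref{asK} gives $PG\le C\sqrt r$. By (\ref{transfer}), $\omega(G(\cdot,y))\le\omega(K_{x'})/r\le C\varepsilon/r$. Hence $\nu G\le C\sqrt r$ by (\ref{R1}). Integrate over $x'$.
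\end{proof}

\subsection{The Iterates Are Rarely Small}

By (\ref{anti}), a given step is unlikely to produce a small function. This is not yet enough, because there are many steps and a single small function might survive forever. The next lemma excludes that possibility. Put
\[
a=\lceil\log(nT)\rceil,\qquad L=500a^3,\qquad M=\lceil(C_1L^3)^{1/d}\rceil,\qquad N=M^d,
\]
where $C_1$ is a large constant chosen in the proof. Then $N\le C(\log n)^9$. By (\ref{adm}), the quantities
\begin{equation}\label{small}
N\sqrt r,\qquad M^{2s}r,\qquad NM^{2s}\varepsilon
\end{equation}
tend to zero as $n\to\infty$, uniformly over $T$ and admissible $\varepsilon$.

Call $f$ a \emph{trap} if $|\{|f|>r\}|<1/(2N)$. If $f\in B$ is not a trap, then (\ref{R2}) gives
\begin{equation}\label{escape}
\operatorname{err}(f)\ge\delta/(4N).
\end{equation}
Run (\ref{alg}) indefinitely and let $F_u$ be the iterate after $u$ updates, with $F_0=0$. This sequence stops if it reaches zero error. Events that refer to an update which does not exist are regarded as false. Note that $F_u\in B$ for $u\le T$.

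\begin{lemma}\label{trap}
The probability that some $F_u$ with $1\le u\le T$ is a trap is at most $CN\sqrt r$.
\end{lemma}

\begin{proof}
\emph{Step 1: Thin functions.} Call $f$ \emph{thin} if $\sigma(f)>2/3$. Every trap is thin. Two consecutive functions $F_{u-1},F_u$ cannot both be thin, since then $|\{|k|\le2r\}|>1/3$.

Suppose that $u\le T$ and $F_{u-1}$ is not thin. Then $\operatorname{err}(F_{u-1})\ge\delta/4$ by (\ref{R2}). Given the past, the example causing update $u$ has the law $\nu$ conditioned on being misclassified, and this law is at most $(4/\delta)\nu$. By (\ref{anti}) and Markov's inequality, $F_u$ is thin with conditional probability at most $C\sqrt r$. In particular, there is a trap among $F_1,\dots,F_{\min\{L,T\}}$ with probability at most $CL\sqrt r$.

\emph{Step 2: Coordinates in which updates are nearly orthogonal.} Fix $z\in X$ and let $\Gamma_z=z+(M^{-1}\mathbb Z/\mathbb Z)^d$, a grid of $N$ points. Let $I=\{j:|j|_\infty\le c_1M\}$, with a small constant $c_1<1/2$. Define a linear map $\Psi:\mathcal H_K\to\mathbb C^I$ by
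\[
\Psi_j(f)=\frac1{\lambda_j\sqrt{\#I}}\cdot\frac1N\sum_{x'\in\Gamma_z}f(x')e_{-j}(x').
\]
Its Euclidean norm satisfies
\begin{equation}\label{Psi}
\|\Psi(f)\|\le CM^{2s}\cdot\frac1N\sum_{x'\in\Gamma_z}|f(x')| .
\end{equation}
The vector $\phi(x)=\Psi(K_x)$ has coordinates
\[
\phi_j(x)=\frac1{\sqrt{\#I}}\sum_{l\in j+M\mathbb Z^d}\frac{\lambda_l}{\lambda_j}\,e_{l-j}(z)\,e_{-l}(x).
\]
The ratios $\lambda_l/\lambda_j$ with $l\ne j$ sum to at most $Cc_1^{2s}$ once $c_1M\ge1$. Fix $c_1$ so that this is at most $1/2$. The functions $\phi_j$ have disjoint spectra, and $\#I\ge cN$. Hence, for all $x\in X$ and $\zeta\in\mathbb C^I$,
\begin{equation}\label{phi}
\frac12\le\|\phi(x)\|\le\frac32,\qquad\int_X|\langle\zeta,\phi(x')\rangle|^2dx'\le\frac{C\|\zeta\|^2}N .
\end{equation}

Let $\|\zeta\|\le2L$ and $g=\operatorname{Re}\langle\zeta,\phi\rangle$. Applying (\ref{Psi}) to differences of kernel functions, and using $\omega(K_{x'})\le C\varepsilon$, gives $\omega(g)\le CLM^{2s}\varepsilon$. Now apply (\ref{R1}) to $\min\{1,(16g)^2\}$. With (\ref{small}) and (\ref{phi}) we obtain
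\begin{equation}\label{overlap}
\nu\{|g(x)|>1/16\}\le CL^2/N .
\end{equation}
For large $n$, the constant here does not depend on $C_1$.

\emph{Step 3: Small values on the grid require many rare updates.} Call update $u$ \emph{expanding} if
\[
\|\Psi(F_u)\|^2\ge\|\Psi(F_{u-1})\|^2+1/8 .
\]
By (\ref{phi}), an update at $x$ is expanding unless $|\operatorname{Re}\langle\Psi(F_{u-1}),\phi(x)\rangle|>1/16$. Call update $u$ \emph{rare} if $F_{u-1}$ is not thin and at least one of the following holds:
\begin{itemize}
\item $F_u$ is thin;
\item $\|\Psi(F_{u-1})\|\le2L$ and the update is not expanding.
\end{itemize}
By Step 1, (\ref{small}) and (\ref{overlap}), each update $u\le T$ is rare with conditional probability at most $\beta=CL^2/N$.

Suppose that $L<u\le T$ and $\|\Psi(F_u)\|\le1$. Then $\|\Psi(F_{u'})\|\le2L$ for $u-L\le u'\le u$. We claim that more than $2a$ of the updates $u-L+1,\dots,u$ are not expanding. Otherwise, they contain a run of at least $(L-2a)/(2a+1)\ge160a^2$ consecutive expanding updates. At the end of that run, $\|\Psi\|>4a$. The remaining updates lower the norm by at most $2a\cdot\frac32=3a$, which contradicts $\|\Psi(F_u)\|\le1$.

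Consider a nonexpanding update $u'$ in this window. If $F_{u'-1}$ is not thin, then $u'$ is rare. If $F_{u'-1}$ is thin, then $F_{u'-2}$ is not, so $u'-1$ is rare. Thus at least $a$ of the updates $u-L,\dots,u$ are rare. By successive conditioning and a union bound, this has probability at most $((L+1)\beta)^a$. We choose $C_1$ so that $(L+1)\beta\le1/e$. Summing over $u$ gives
\begin{equation}\label{grid}
\Pr\{\|\Psi(F_u)\|\le1\text{ for some }L<u\le T\}\le Te^{-a}\le1/n .
\end{equation}

\emph{Step 4: Averaging over the grid.} If $f$ is a trap, the set of $z$ for which $\Gamma_z$ meets $\{|f|>r\}$ has volume less than $1/2$. For every other $z$, (\ref{small}) and (\ref{Psi}) give $\|\Psi(f)\|\le1$. Integrating (\ref{grid}) over $z$ shows that there is a trap with $L<u\le T$ with probability at most $2/n$. Together with Step 1 and $1/n\le\sqrt r$, this proves the lemma.
\end{proof}

\begin{pro}\label{rare}
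We have $\Av[\sigma(f_t)]\le CN\sqrt r$ and $\E\,\omega(v_T)\le CN\sqrt r$.
\end{pro}

\begin{proof}
Given the past, a new iterate $f$ survives for a geometric number of steps with mean $1/\operatorname{err}(f)$. For the initial function this mean is at most $2/\delta$, by (\ref{R1}). For a function in $B$ that is not a trap it is at most $4N/\delta$, by (\ref{escape}). Group the terms of $\sum_{t\le T}\sigma(f_t)$ according to the step that created the iterate. On the event in Lemma \ref{trap}, bound the whole sum by $T$. This yields
\[
\sum_{t=1}^T\E\sigma(f_t)\le CTN\sqrt r+\frac2\delta+\frac{4N}\delta\sum_{t=1}^T\E\,\sigma(f_t+\tilde y_tK_{\tilde x_t}).
\]
The first assertion follows from (\ref{anti}) and $1/T\le\sqrt r$.

On a cell where $p_t$ is not constant, $|f_t|$ is at most the oscillation of $f_t$ over that cell. Separating the cells according to whether this oscillation exceeds $r$, we get $\omega(p_t)\le\sigma(f_t)+\omega(f_t)/r$. The second assertion follows from Lemma \ref{osc} and the convexity of $\omega$.
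\end{proof}

\subsection{High Frequencies of the Vote}

Local averaging lowers the perceptron loss wherever a function takes both signs. Lemma \ref{basic} says that this gain is small along the trajectory, which limits how much the signs can oscillate.

\begin{pro}\label{high}
If $h^\alpha\le\varepsilon$, then $\E\|v_T-Sv_T\|_2^2\le CN\sqrt r$.
\end{pro}

\begin{proof}
Let $f_+$ and $f_-$ be the positive and negative parts of $f$, and put $H(f)=\min\{Q(f_+),Q(f_-)\}$. Then $(Qf)_\pm=Q(f_\pm)-H(f)$. We have $\Phi_P(f)=\int(\rho_{-1}f_++\rho_1f_-)$, the operator $Q$ is symmetric, and $\|Q\rho_y-\rho_y\|_\infty\le Ch^\alpha$. Therefore
\[
2\delta\int H(f)\le\Phi_P(f)-\Phi_P(Qf)+Ch^\alpha\|f\|_1 .
\]
The operator $Q$ is a contraction on both $\mathcal H_K$ and $L^1$, so (\ref{transfer}) applies to $f_t$ and to $Qf_t$. Lemmas \ref{basic} and \ref{osc} then give
\begin{equation}\label{gap}
\Av\Big[\int H(f_t)\Big]\le C\varepsilon .
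\end{equation}

For $p=\mathbf 1\{f\ge0\}$ we have $p\le f_+/r+\mathbf 1\{|f|\le r\}$ and $1-p\le f_-/r+\mathbf 1\{|f|\le r\}$. Hence
\[
\int Qp\,(1-Qp)\le\int\min\{Qp,1-Qp\}\le\frac1r\int H(f)+\sigma(f).
\]
Since $p^2=p$, the left side equals $\|p\|_2^2-\|Qp\|_2^2$. By (\ref{mult}), this is at least $(1-\pi^{-2})\|p-Sp\|_2^2$. Take $f=f_t$, average over $t$, and use (\ref{gap}), Proposition \ref{rare} and convexity.
\end{proof}

\section{Sample Error and Finite Sample Bounds}

\subsection{Sample Error}

\begin{lemma}\label{sample}
For a suitable constant $C_0$, the measure $P_n$ is regular with probability at least $1-2/n$.
\end{lemma}

\begin{proof}
By (\ref{adm}), each cell $U$ and label $y$ satisfy $P(U\times\{y\})\ge\delta w^d\ge c\log n/(n\varepsilon^2)$, and there are at most $Cn$ cells. Chernoff's inequality shows that, with probability at least $1-1/n$,
\begin{equation}\label{counts}
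|(P_n-P)(U\times\{y\})|\le C\varepsilon|U|\qquad\text{for all }U,y.
\end{equation}
On this event, replacing $G(\cdot,y)$ by its cell averages changes $P_nG$ and $PG$ by at most $C\max_y\omega(G(\cdot,y))$. Applying (\ref{counts}) to the averaged function proves (\ref{R1}).

Consider the sets $\{(x,y):yg(x)<-r/2\}$, where $g$ ranges over the real trigonometric polynomials of degree at most $2J$. They have VC dimension at most $CJ^d$. By the Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{DGL96}, with probability at least $1-1/n$ their $P_n$- and $P$-measures all differ by at most $C\sqrt{J^d\log n/n}\le C\varepsilon$.

Now split $f\in B$ as in Lemma \ref{osc}. That splitting does not involve $\nu$. By (\ref{counts}) and Markov's inequality, the set $\{|f^\sharp|\ge r/2\}$ has measure at most $C\varepsilon/r$ under both $P_n$ and $P$. Thus
\[
P_n\{yf<0\}\ge P_n\{yf^\flat<-r/2\}-C\varepsilon/r\ge P\{yf<-r\}-C\varepsilon/r .
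\]
Since $P\{yf<-r\}\ge\delta|\{|f|>r\}|$, this is (\ref{R2}).
\end{proof}

\subsection{Deriving the Finite Sample Bounds}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Take
\[
\varepsilon=\max\big\{D^{-3\alpha/4},\ (D^d\log n/n)^{1/(2d+2)}\big\}.
\]
It suffices to bound both errors by $C(\log n)^{10+10s/d}\varepsilon^{1/3}$. Each error is at most one, so this is immediate if $n$ is bounded or if $\varepsilon$ violates the upper bound in (\ref{adm}). We may therefore assume that $n$ is large and $\varepsilon$ is admissible. Note that $h^\alpha\le\varepsilon$.

Samples for which $P_n$ is not regular contribute at most $2/n\le2\varepsilon^{1/3}$ to each error. Condition on a regular sample and apply Section \ref{comp} with $\nu=P_n$. By Lemma \ref{basic},
\[
h^{-2s}\E\|W\|_K^2\le CD^{-s/2}\le CD^{-\alpha/4}\le C\varepsilon^{1/3}.
\]
Squaring the bound of Lemma \ref{decomp} and using Propositions \ref{rare} and \ref{high}, we obtain
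\[
\E\|v_T-\eta\|_2^2\le CN\varepsilon^{1/3}.
\]
For the training inputs, apply (\ref{R1}) to $(v_T-\eta)^2$. Since $\omega((v_T-\eta)^2)\le2\omega(v_T)+Cw^\alpha$ and $w^\alpha\le\varepsilon$, the same bound holds for $\E P_n(v_T-\eta)^2$. Finally, $N\le C(\log n)^9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{late}]
(a) We compare the iterates with a sum of bumps, a device used for kernel interpolation in \cite{RZ19}. Put
\[
\tau=(n^{2s/d}/T)^{1/(2s+d)}\le1,\qquad\varrho=\tau n^{-1/d}/4 .
\]
Call $x_i$ \emph{isolated} if no other sample point is within distance $2\varrho$ of it. The expected fraction of points that are not isolated is at most $C\tau^d$. Fix a smooth function $\psi$ supported in the unit ball with $\psi(0)=1$, and set
\[
u(x)=\sum_{x_i\text{ isolated}}y_i\,\psi\big((x-x_i)/\varrho\big).
\]
The supports are disjoint, so the squared Sobolev norm of order $m\in\{0,\lceil s\rceil\}$ is at most $Cn\varrho^{d-2m}$. H\"older's inequality for the Fourier coefficients gives $\|u\|_K^2\le Cn\varrho^{d-2s}\le CT\tau^{2d}$.

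We have $u(x_i)=y_i$ at isolated points and $u(x_i)=0$ at the other sample points. The number of updates made at isolated points is therefore
\[
\langle f_{T+1},u\rangle_K\le\kappa\sqrt T\,\|u\|_K\le CT\tau^d .
\]
The expected number of visits to the other points is also at most $CT\tau^d$. The expected total number of updates equals $\sum_{t\le T}\E P_n|p_t-b|=T\,\E P_n|v_T-b|$, which proves the bound. The two consequences follow because the training error of the vote is at most $2P_n|v_T-b|$, and $\E P_n(b-\eta)^2=P[\eta(1-\eta)]$.

(b) Let $\partial=d/dx$ and $\mathcal L=(1-\partial^2/(4\pi^2))^s$. Then $\mathcal LK_x$ is the unit mass at $x$. Each $f_t$ is of class $C^{2s-2}$ and is smooth between sample points. Consider a proper arc containing exactly $4s+1$ sample points, all with the same label $y$. They enclose $4s$ gaps. By (\ref{rep}), $\mathcal Lf_t$ is a measure of one sign on the arc.

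We claim that if $f_t$ classifies these points correctly, then at most $s$ of the gaps contain a point where it predicts $-y$. Suppose that $s+1$ gaps do, and identify the arc with an interval. For small $\theta>0$, the function $f_t+\theta e^{2\pi x}$ takes strictly alternating signs at $2s+3$ points. Its image under $\mathcal L$ is still $\mathcal Lf_t$. Up to a constant, $\mathcal L$ is a product of $2s$ factors
\[
\partial\mp2\pi=e^{\pm2\pi x}\,\partial\,e^{\mp2\pi x}.
\]
By Rolle's argument, each of the first $2s-1$ factors removes at most one sign change. The resulting function has at least three sign changes. But the last factor maps it to a measure of one sign, so it is an exponential times a monotone function. This contradiction proves the claim.

Call the arc \emph{fitted} if the sum of $|v_T(x_i)-b_i|$ over its sample points is at most $1/8$. On a fitted arc, at most $T/8$ iterates misclassify one of these points. By the claim, some gap contains a prediction $-y$ for at most $T/4$ of the other iterates. The vote predicts $y$ throughout that gap.

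Since $\eta$ is continuous and $\eta\not\equiv1/2$, there is an interval $I_0$ on which $2\eta-1$ has a fixed sign and is bounded away from zero. Let $y$ be the less probable label there. In the rest of the proof, constants may depend on $P$. Divide the circle into $n$ equal arcs, and each arc into $8s+1$ equal pieces. With probability at least $c$, a given arc has exactly one sample point in each odd piece, all labelled $y$, and none in the even pieces. Its gaps then have length at least $c/n$.

The expected number of such arcs inside $I_0$ is at least $cn$. By (a), the expected number of them that are not fitted is at most $8n\,\E P_n|v_T-b|=o(n)$. Hence the vote predicts $y$ on a subset of $I_0$ whose expected volume is bounded below. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{early}]
Let $x$ be uniform, and let
\[
\eta(x)=\frac12+c_\alpha\sum_{l\ge1}2^{-\alpha l}\cos\big(2\pi2^lx^{(1)}\big),
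\]
with $c_\alpha>0$ so small that $1/4\le\eta\le3/4$. This Weierstrass function is $\alpha$-H\"older. The upper bound follows from Corollary \ref{cor}(b), because $4d+6\alpha(d+1)<5d$.

For the lower bound, $D$ is of order $n^{1/(2s)}$. Take $\varepsilon=D^{-1/2}$, which is admissible for large $n$ since $2d+1<2s$. Then $w$ is of order $D^{-2}$. Apply Proposition \ref{rare}, with $\nu=P$ for the single pass, and with $\nu=P_n$ and Lemma \ref{sample} otherwise. Since $\alpha<1/12$,
\[
\E\,\omega(v_T)\le CND^{-1/6}+2/n=o(w^\alpha).
\]
The function $g(x)=\cos(2\pi x^{(1)}/w)$ has mean zero on every cell, so $|\int v_Tg|\le\omega(v_T)$. Since $1/w$ is a power of two, $\int\eta g=c_\alpha w^\alpha/2$. Thus $\E\|v_T-\eta\|_1\ge c_\alpha w^\alpha/4$ for large $n$. By Jensen's inequality, $\E\|v_T-\eta\|_2^2$ is at least a constant times $w^{2\alpha}$, which is of order $n^{-2\alpha/s}$.
\end{proof}

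\section{Conclusions}

For the voted perceptron with a Sobolev kernel, the number of epochs acts as a regularization parameter, even though the algorithm has no margin and no decaying step size. A bounded number of epochs can underfit. The vote is consistent up to $n^{2s/d-1}$ epochs, apart from a logarithmic factor, and it memorizes the sample beyond that point.

Several questions remain open. Our proof for multiple epochs uses sampling with replacement, and it does not cover the fixed cyclic order of \cite{FS99}. It also uses the translation invariance of the torus. Beyond the threshold we prove memorization in every dimension, but excess test error only in dimension one. It would also be of interest to know whether a suitable stopping time attains the minimax rate.

\end{document}
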